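# A short proof of asymptotic normality for moment estimators of the Lévy process driving a multivariate CARMA process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brockwell and Schlemm estimate the Lévy process driving a stationary, minimum-phase multivariate CARMA process with known coefficients by applying the generalized method of moments to $N$ unit increments reconstructed from a grid of mesh $h_N$. Their main theorem says that the reconstruction does not affect the normal limit law if $Nh_N\to0$. We give a short, elementary proof for the same estimator and the same rate. Besides the usual regularity conditions of the method, we assume that the Lévy process has $2k$ moments, that the $k$th derivative of the moment function in the data is bounded uniformly in the parameter, and that the starting value of the reconstruction is bounded in probability. The original statement leaves the uniformity and the control of the starting value implicit, and we show by example that neither can simply be omitted. Its remaining conditions on derivatives in the data are not needed.

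## 1. Introduction

A multivariate continuous-time autoregressive moving average (CARMA) process $Y$ is the output of a linear filter with rational transfer function whose input is the formal derivative of a Lévy process $L$. Symbolically,
$$
Y=Q(D)P(D)^{-1}DL ,
$$
where $P$ and $Q$ are matrix polynomials of degrees $p>q$. Lévy-driven processes of this kind were introduced in [3] in one dimension and in [9] in several. Once $P$ and $Q$ are known, it remains to estimate the law of $L$, whose increments are not observed.

Extending an idea of Brockwell, Davis and Yang [4], Brockwell and Schlemm [5] reconstruct the first $N$ unit increments of $L$ from observations of $Y$ with spacing $h_N$. They insert them in a generalized method of moments (GMM) criterion with moment function $g(x,\vartheta)$. Their main result [5, Theorem 6.5] is that, if $Nh_N\to0$, the estimator is consistent and has the same normal limit as the one based on the true increments. The proof uses moment bounds for infinitely divisible laws, a stochastic Fubini theorem, a maximal inequality for semimartingales and an analysis of iterated integrals of Lévy processes. It then develops GMM asymptotics for perturbed samples, tracking the perturbed moments, their Jacobian and their covariance.

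The purpose of this paper is to replace that argument by two observations.

The first is that forward differences and the trapezoidal rule are averages. Their errors are therefore controlled by increments of the state process over times of order $h$. Minkowski's inequality alone shows that they are $O(h^{1/2})$ in $L^2$ and bounded in $L^{2k}$, and nothing more is needed.

The second is that the sample moments of the reconstructed and of the true increments then differ by $o_p(N^{-1/2})$, uniformly in $\vartheta$. The estimator is thus an approximate minimizer of the ordinary criterion for i.i.d. data, and the perturbed criterion never has to be differentiated.

The result is Theorem 5.4. It holds for stable, minimum-phase models under standard GMM conditions, provided that $\mathbb E|L(1)|^{2k}<\infty$ and the functions $g(\cdot,\vartheta)$ have a bounded $k$th derivative. The moment conditions that [5] places on the partial derivatives of $g$ in $x$, and all its conditions on the $x$-derivatives of $\nabla_\vartheta g$, disappear. Two points of the original statement have to be made precise. We take the bound on the $k$th derivative to be common to all $\vartheta$. We also take the starting value of the reconstruction to be bounded in probability, which allows any fixed deterministic or random choice. Section 6 shows that the theorem is false if either requirement is simply deleted.

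Several ingredients are borrowed, although all are proved below. The recovery formula, its derivation and its discretization come from [4, 5]. The treatment of approximate minimizers is that of Pakes and Pollard [12], specialized to smooth moment functions. Comparing a feasible moment criterion with an infeasible one is also familiar from inference with realized volatility; see, e.g., [6].

We know of no other proof of the theorem of [5] in its full generality. The closest later work is by Masuda, Mercuri and Uehara [10], who study M-estimators based on unit-time residuals of a univariate stochastic differential equation. They too bound the residual errors through increments of the state. They allow unknown coefficients, but assume moments of all orders and expand the perturbed score. Other ways of recovering the noise of a CARMA process are given in [2, 7]. Reconstructed increments are used for model checking in [1], and finite differences of multivariate autoregressions are studied in [8].

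### 1.1. Outline of the paper

Section 2 defines the model and bounds the increments of its state. Section 3 derives the exact recovery formula, and Section 4 estimates the error made in discretizing it. The main theorem is proved in Section 5. The two examples in Section 6 are not part of the proof. Appendix A contains the classical uniform law of large numbers.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, $|x|_W=(x^TWx)^{1/2}$ for positive definite $W$, and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. The right derivative in time is $D$, and $[f]_n=f(n)-f(n-1)$. In particular, the unit increments of $L$ are $\Delta L_n=[L]_n$. The constant $C$ may change from line to line, but never depends on $n$, $N$, $h$, $\vartheta$ or the starting value. Results of [5] are numbered as in its arXiv version.

## 2. Multivariate CARMA processes and their increments

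Let $L$ be a two-sided càdlàg Lévy process in $\mathbb R^m$ with $\mathbb E|L(1)|^2<\infty$. Let $p>q\ge1$, and put
$$
P(z)=A_0z^p+A_1z^{p-1}+\dots+A_p,\qquad Q(z)=B_0+B_1z+\dots+B_qz^q .
$$
Here the $A_j$ are $m\times m$ matrices with $A_0=I_m$, and the $B_j$ are $d\times m$ matrices. As in [5], the process is given in controller canonical form; see [13] for the existence of this form. The state $X$ consists of blocks $X^{(1)},\dots,X^{(p)}$ in $\mathbb R^m$, and
$$
dX^{(j)}=X^{(j+1)}dt\quad(j<p),\qquad dX^{(p)}=-\sum_{j=1}^pA_{p+1-j}X^{(j)}dt+dL, \tag{2.1}
$$
$$
Y=\sum_{j=0}^qB_jX^{(j+1)}. \tag{2.2}
$$
We abbreviate (2.1) to $dX=\mathbf AX\,dt+E_p\,dL$. The matrix $\mathbf A$ is the block companion matrix of $P$, so its eigenvalues are the zeros of $\det P$. The following stability and minimum-phase conditions are in force throughout.

**Assumption 1.** All zeros of $\det P(z)$ lie in the open left half-plane.

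**Assumption 2.** The matrix $B_q$ has rank $m$. With $B_q^{\sim}=(B_q^TB_q)^{-1}B_q^T$, all zeros of $\det(B_q^{\sim}Q(z))$ lie in the open left half-plane.

We take for $X$ the strictly stationary càdlàg solution $X(t)=\int_{-\infty}^te^{\mathbf A(t-u)}E_p\,dL(u)$. All discretization errors will be bounded in terms of
$$
w_s(h)=h+\sup_{0\le u\le h}\|X(u)-X(0)\|_s,\qquad 0<h\le1 .
$$

**Lemma 2.1.** *If $s\ge2$ and $\|L(1)\|_s<\infty$, then $\|X(0)\|_s<\infty$ and $w_s(h)\le C$. Moreover, $w_2(h)\le Ch^{1/2}$.*

*Proof.* The $L^s$ norm of the martingale $L(u)-u\,\mathbb EL(1)$, $u\ge0$, is nondecreasing. By the triangle inequality it is at most $Cu$ at integer times. Hence $\|L(-u)\|_s=\|L(u)\|_s\le C(1+u)$. Since $|e^{\mathbf Au}|$ decays exponentially, integration by parts gives
$$
X(0)=\int_0^\infty\mathbf Ae^{\mathbf Au}E_pL(-u)\,du ,
$$
and Minkowski's inequality gives $\|X(0)\|_s<\infty$. By stationarity, $w_s(h)\le1+2\|X(0)\|_s$. The last claim follows from
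$$
X(u)-X(0)=\mathbf A\int_0^uX(t)\,dt+E_pL(u)
$$
and $\mathbb E|L(u)|^2=u\operatorname{tr}\operatorname{Cov}L(1)+u^2|\mathbb EL(1)|^2$. ∎

## 3. Exact reconstruction of the increments from a continuous record

Let $X_q$ be the vector formed by the first $q$ blocks of $X$, and let $J=(0,\dots,0,I_m)$ be the matrix with $JX_q=X^{(q)}$. Multiplying (2.2) by $B_q^\sim$ expresses $DX^{(q)}=X^{(q+1)}$ through $X_q$ and $Y$. Thus
$$
DX_q=\mathbf BX_q+E_qY, \tag{3.1}
$$
where $E_q=J^TB_q^\sim$ and $\mathbf B$ is the block companion matrix of the monic polynomial $B_q^\sim Q$. By Assumption 2, $\mathbf B$ is invertible and $|e^{n\mathbf B}|\le C\lambda^n$ for some $\lambda\in(0,1)$. Solving (3.1) gives
$$
X_q(n)=e^{\mathbf B}X_q(n-1)+\int_{n-1}^ne^{\mathbf B(n-t)}E_qY(t)\,dt. \tag{3.2}
$$
Equations (2.1) and (2.2) also give
$$
D^\nu Y=\sum_{j=0}^qB_jX^{(j+1+\nu)},\qquad 0\le\nu\le p-q-1, \tag{3.3}
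$$
and each of these processes except the last is an indefinite integral of the next.

With $\underline A_q=(A_p,\dots,A_{p-q+1})$, define
$$
\Lambda_\nu=\sum_{j=\nu+1}^{p-q}A_{p-q-j}J\mathbf B^{j-1-\nu}E_q,\qquad
K=\underline A_q\mathbf B^{-1}+\sum_{j=0}^{p-q}A_{p-q-j}J\mathbf B^j,\qquad
M=-\underline A_q\mathbf B^{-1}E_q .
$$

**Proposition 3.1.** *For every $n\ge1$,*
$$
\Delta L_n=\sum_{\nu=0}^{p-q-1}\Lambda_\nu[D^\nu Y]_n+K[X_q]_n+M\int_{n-1}^nY(t)\,dt. \tag{3.4}
$$

*Proof.* Integrate the last equation of (2.1) over $(n-1,n]$, using $\int_{n-1}^nX^{(j)}dt=[X^{(j-1)}]_n$ for $j>q$. This yields
$$
\Delta L_n=\sum_{j=0}^{p-q}A_{p-q-j}[X^{(q+j)}]_n+\underline A_q\int_{n-1}^nX_q\,dt .
$$
Differentiating and integrating (3.1) give, respectively,
$$
X^{(q+j)}=JD^jX_q=J\mathbf B^jX_q+\sum_{\nu=0}^{j-1}J\mathbf B^{j-1-\nu}E_qD^\nu Y,
\qquad
\int_{n-1}^nX_q\,dt=\mathbf B^{-1}\Big([X_q]_n-E_q\int_{n-1}^nY\,dt\Big).
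$$
Substitution proves (3.4). ∎

*Remark 3.2.* Since $M=A_p(B_q^\sim B_0)^{-1}B_q^\sim$, this is the formula of [5, Theorem 4.3]. The selection matrix $J$ is misprinted there as $E_q^T$; the two agree when $B_q=I_m$. For $q=0$, formula (3.4) holds with $\Lambda_\nu=A_{p-1-\nu}B_0^\sim$, $M=A_pB_0^\sim$ and no term in $X_q$. Sections 4 and 5 then apply with that term deleted.

## 4. Approximate reconstruction of the increments from a discrete record

Let $h^{-1}\in\mathbb N$. Write the forward difference and the trapezoidal rule as
$$
D_hf(t)=\frac{f(t+h)-f(t)}h,\qquad
T_nf=\int_{n-1}^n\frac{f(t_h)+f(t_h+h)}2\,dt,\quad t_h=h\lfloor t/h\rfloor .
$$
Given a deterministic or random starting value $\xi$, the reconstruction of [5] replaces (3.2) and (3.4) by
$$
\widehat X_q(n)=e^{\mathbf B}\widehat X_q(n-1)+T_n\big(e^{\mathbf B(n-\cdot)}E_qY\big),\qquad\widehat X_q(0)=\xi, \tag{4.1}
$$
$$
\widehat{\Delta L}_n=\sum_{\nu=0}^{p-q-1}\Lambda_\nu[D_h^\nu Y]_n+K[\widehat X_q]_n+M\,T_nY. \tag{4.2}
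$$
For $n\le N$ this uses only $Y(0),Y(h),\dots,Y(N+(p-q-1)h)$.

**Proposition 4.1.** *There are random vectors $\eta_n$, determined by $L$ and $h$, such that*
$$
\widehat{\Delta L}_n-\Delta L_n=\eta_n+K\big(e^{n\mathbf B}-e^{(n-1)\mathbf B}\big)\big(\xi-X_q(0)\big). \tag{4.3}
$$
*They satisfy $\|\eta_n\|_s\le Cw_s(h)$ for each $s\ge2$ with $\|L(1)\|_s<\infty$.*

*Proof.* We treat the derivatives, the integrals and the recursion in turn.

There is no differencing error for $\nu=0$. For $1\le\nu\le p-q-1$, iterating $D_hf(t)=\int_0^1Df(t+hu)\,du$ gives the classical identity
$$
D_h^\nu Y(n)-D^\nu Y(n)=\int_{[0,1]^\nu}\Big\{D^\nu Y\big(n+h(u_1+\dots+u_\nu)\big)-D^\nu Y(n)\Big\}\,du .
$$
By (3.3), the integrand is a fixed matrix times an increment of $X$ over a time of at most $\nu h$. By stationarity and Minkowski's inequality, the integral has $L^s$ norm at most $Cw_s(h)$.

Both integrands to which $T_n$ is applied have the form $Z(t)=F(n-t)Y(t)$, with $F$ deterministic and Lipschitz on $[0,1]$. For $t,t'\in[n-1,n]$ with $|t-t'|\le h$,
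$$
\|Z(t')-Z(t)\|_s\le C\|Y(t')-Y(t)\|_s+Ch\|Y(0)\|_s\le Cw_s(h).
$$
Taking $t'=t_h$ and $t'=t_h+h$ and integrating over $t$ shows that $\|T_nZ-\int_{n-1}^nZ\,dt\|_s\le Cw_s(h)$.

Finally, let $\delta_n$ be the trapezoidal error in (4.1). Subtracting (3.2) and iterating, we obtain
$$
\widehat X_q(n)-X_q(n)=e^{n\mathbf B}\big(\xi-X_q(0)\big)+\sum_{j=1}^ne^{(n-j)\mathbf B}\delta_j .
$$
The sum has $L^s$ norm at most $Cw_s(h)\sum_{i\ge0}\lambda^i$. Now subtract (3.4) from (4.2), and let $\eta_n$ collect all terms that do not contain $\xi-X_q(0)$. ∎

## 5. Moment estimation from the reconstructed increments

Let $(L_\vartheta)_{\vartheta\in\Theta}$, $\Theta\subset\mathbb R^r$, be a family of Lévy processes, and suppose that $Y$ is driven by $L=L_{\vartheta_0}$. For each $N$, compute $\widehat{\Delta L}_1,\dots,\widehat{\Delta L}_N$ with mesh $h=h_N$ and starting value $\xi=\xi_N$. Given a moment function $g:\mathbb R^m\times\Theta\to\mathbb R^{r'}$, put
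$$
\widehat m_N(\vartheta)=\frac1N\sum_{n=1}^Ng(\widehat{\Delta L}_n,\vartheta),\qquad
m_N(\vartheta)=\frac1N\sum_{n=1}^Ng(\Delta L_n,\vartheta).
$$
The estimator is any measurable choice of
$$
\widehat\vartheta_N\in\operatorname*{argmin}_{\vartheta\in\Theta}|\widehat m_N(\vartheta)|_{W_N}, \tag{5.1}
$$
where the symmetric positive definite matrices $W_N$ may depend on the data. The following assumption is in force in this section.

**Assumption 3.**

(i) The set $\Theta$ is compact, $\vartheta_0$ is an interior point, and $g(x,\cdot)$ is continuous for every $x$.

(ii) For some integer $k\ge1$, $\mathbb E|L(1)|^{2k}<\infty$, and the functions $g(\cdot,\vartheta)$ have $k$th derivatives bounded by a common constant.

(iii) The function $\mu(\vartheta)=\mathbb Eg(L(1),\vartheta)$ vanishes at $\vartheta_0$ and nowhere else.

(iv) On some closed ball $U\subset\Theta$ around $\vartheta_0$, the function $g(L(1),\cdot)$ is almost surely continuously differentiable, with $\mathbb E\sup_{\vartheta\in U}|\nabla_\vartheta g(L(1),\vartheta)|<\infty$. The matrix $G=-\mathbb E\nabla_\vartheta g(L(1),\vartheta_0)$ has rank $r$.

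(v) The matrices $W_N$ converge in probability to a deterministic positive definite matrix $W$.

The smoothness in (ii) is used only through a Lipschitz estimate.

**Lemma 5.1.** *For all $x,y\in\mathbb R^m$ and $\vartheta\in\Theta$,*
$$
|g(x+y,\vartheta)-g(x,\vartheta)|\le C|y|(1+|x|+|y|)^{k-1},\qquad |g(x,\vartheta)|\le C(1+|x|)^k .
$$

*Proof.* Let $\pi_\vartheta$ be the Taylor polynomial of $g(\cdot,\vartheta)$ of order $k-1$ at the origin. By (ii),
$$
|g(x,\vartheta)-\pi_\vartheta(x)|\le C|x|^k,\qquad|\nabla_xg(x,\vartheta)-\nabla\pi_\vartheta(x)|\le C|x|^{k-1}.
$$
By (i) and the first inequality, the values of $\pi_\vartheta$ on the finite grid $\{0,\dots,k-1\}^m$ are bounded in $\vartheta$. By Lagrange interpolation, the coefficients of $\pi_\vartheta$ are fixed linear combinations of these values, so they are bounded too. This gives the bound on $g$, and also $|\nabla_xg(x,\vartheta)|\le C(1+|x|)^{k-1}$. The mean value inequality finishes the proof. ∎

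In particular, $\sup_\vartheta|g(L(1),\vartheta)|$ is square integrable, and we can define
$$
\Omega=\mathbb E\,g(L(1),\vartheta_0)g(L(1),\vartheta_0)^T,\qquad H=(G^TWG)^{-1}G^TW,\qquad Z_N=\sqrt N\,m_N(\vartheta_0).
$$
By the central limit theorem for i.i.d. vectors, $Z_N\xrightarrow{d}\mathcal N(0,\Omega)$.

The next proposition accounts for the whole effect of the reconstruction.

**Proposition 5.2.** *If $\xi_N=O_p(1)$, then*
$$
\sup_{\vartheta\in\Theta}|\widehat m_N(\vartheta)-m_N(\vartheta)|=O_p\big(h_N^{1/2}+N^{-1}\big).
$$

*Proof.* Put $R_N=1+|\xi_N-X_q(0)|$ and $\zeta_n=|\eta_n|+\lambda^n$. Proposition 4.1 and Lemma 2.1 give
$$
|\widehat{\Delta L}_n-\Delta L_n|\le CR_N\zeta_n,\qquad\|\zeta_n\|_2\le Ch_N^{1/2}+\lambda^n,\qquad\|\zeta_n\|_{2k}\le C .
$$
By Lemma 5.1, the supremum in question is at most
$$
CR_N^k\cdot\frac1N\sum_{n=1}^N\zeta_n\big(1+|\Delta L_n|+\zeta_n\big)^{k-1}.
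$$
By the Cauchy–Schwarz inequality, the $n$th summand has expectation at most
$$
\|\zeta_n\|_2\,\big\|1+|\Delta L_n|+\zeta_n\big\|_{2k}^{k-1}\le C\big(h_N^{1/2}+\lambda^n\big).
$$
The average therefore has expectation $O(h_N^{1/2}+N^{-1})$. The claim follows from Markov's inequality and $R_N=O_p(1)$. ∎

What remains concerns only the i.i.d. increments $\Delta L_n$. The argument is that of Pakes and Pollard [12, Section 3].

**Lemma 5.3.** *Let $\vartheta_N$ be random elements of $\Theta$ such that*
$$
|m_N(\vartheta_N)|_{W_N}\le\inf_{\vartheta\in\Theta}|m_N(\vartheta)|_{W_N}+o_p(N^{-1/2}). \tag{5.2}
$$
*Then $\sqrt N(\vartheta_N-\vartheta_0)=HZ_N+o_p(1)$.*

*Proof.* By Lemma A.1, $m_N\to\mu$ uniformly on $\Theta$ and $\nabla m_N\to\mathbb E\nabla_\vartheta g(L(1),\cdot)$ uniformly on $U$, in probability, and both limits are continuous. Comparison with $\vartheta_0$ in (5.2), together with (v), gives $\sqrt N\,m_N(\vartheta_N)=O_p(1)$. Hence $\mu(\vartheta_N)\xrightarrow{p}0$, and $\vartheta_N\xrightarrow{p}\vartheta_0$ by (iii) and compactness.

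For any $\tau_N\xrightarrow{p}\vartheta_0$, the segment from $\vartheta_0$ to $\tau_N$ lies in $U$ with probability tending to one. Integrating $\nabla m_N$ along it gives
$$
\sqrt N\,m_N(\tau_N)=Z_N-\big(G+o_p(1)\big)\sqrt N(\tau_N-\vartheta_0). \tag{5.3}
$$
Since $G$ is injective, the choice $\tau_N=\vartheta_N$ shows that $u_N=\sqrt N(\vartheta_N-\vartheta_0)$ is $O_p(1)$. So is $v_N=HZ_N$.

Now compare $\vartheta_N$ with $\vartheta_0+v_N/\sqrt N$ in (5.2), and apply (5.3) and (v) to both sides. The result is
$$
|Z_N-Gu_N|_W\le|Z_N-Gv_N|_W+o_p(1),
$$
where both norms are $O_p(1)$. Since $G^TW(Z_N-Gv_N)=0$, Pythagoras' theorem gives
$$
|G(u_N-v_N)|_W^2=|Z_N-Gu_N|_W^2-|Z_N-Gv_N|_W^2\le o_p(1).
$$
Thus $u_N-v_N\xrightarrow{p}0$. ∎

The theorem of Brockwell and Schlemm now follows from the triangle inequality.

**Theorem 5.4.** *Suppose that Assumptions 1–3 hold, that $\xi_N=O_p(1)$, and that $Nh_N\to0$. Then the estimator (5.1) is consistent, and*
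$$
\sqrt N(\widehat\vartheta_N-\vartheta_0)\xrightarrow{d}\mathcal N(0,\Sigma),\qquad
\Sigma=(G^TWG)^{-1}G^TW\Omega WG(G^TWG)^{-1}.
$$
*Moreover, $\widehat\vartheta_N$ differs by $o_p(N^{-1/2})$ from any measurable minimizer of $|m_N|_{W_N}$.*

*Proof.* Let $\rho_N=\sup_\vartheta|\widehat m_N(\vartheta)-m_N(\vartheta)|_{W_N}$. By Proposition 5.2 and (v),
$$
\sqrt N\rho_N=O_p\big((Nh_N)^{1/2}+N^{-1/2}\big)=o_p(1).
$$
By the definition of $\widehat\vartheta_N$,
$$
|m_N(\widehat\vartheta_N)|_{W_N}\le\inf_\vartheta|\widehat m_N(\vartheta)|_{W_N}+\rho_N\le\inf_\vartheta|m_N(\vartheta)|_{W_N}+2\rho_N .
$$
Lemma 5.3 therefore gives $\sqrt N(\widehat\vartheta_N-\vartheta_0)=HZ_N+o_p(1)$, and $H\Omega H^T=\Sigma$. The lemma gives the same expansion for an exact minimizer of $|m_N|_{W_N}$. ∎

*Remark 5.5.* Assumption 3 is contained in the hypotheses of [5, Theorem 6.5], which include conditions i)–vi) of [5, Theorem 6.1]. Part (i) follows from condition i) and the differentiability of $g(x,\cdot)$ assumed there for each $x$. Part (ii) consists of the hypotheses on the $2k$th moment and the $k$th derivative, with the bound read uniformly in $\vartheta$. Parts (iii) and (v) are conditions iii) and v). Part (iv) follows from conditions ii), iv) and vi).

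## 6. Two examples concerning the hypotheses

This section justifies the two conventions adopted in the introduction. Let $L_\vartheta$ be a Poisson process of rate $\vartheta\in\Theta=[1/2,3]$, and let $\vartheta_0=1$. Take $P(z)=(z+2)^2$, $Q(z)=1+z$, identity weighting matrices, and any $h_N$ with $Nh_N\to0$. Then $\mathbf B=K=-1$, and (4.3) reads
$$
\widehat{\Delta L}_n=\Delta L_n+\eta_n+(e-1)e^{-n}\big(\xi_N-X_q(0)\big). \tag{6.1}
$$
Let $\bar x_N$ be the mean of $\widehat{\Delta L}_1,\dots,\widehat{\Delta L}_N$.

### 6.1. Unbounded starting values

Take $g(x,\vartheta)=x-\vartheta$, which satisfies Assumption 3, and $\xi_N=N$. By (6.1), $\bar x_N\xrightarrow{p}2$. Hence $\widehat\vartheta_N\xrightarrow{p}2\ne\vartheta_0$.

### 6.2. Derivative bounds that depend on the parameter

Let $\xi_N=\xi$ be standard normal and independent of $L$. With the convention $0/0=0$, define
$$
\phi(x,t)=\frac{t^2\sin^2\pi x}{(t^2+\sin^2\pi x)^3},\qquad
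g(x,\vartheta)=\begin{pmatrix}x-\vartheta+\phi(x,\vartheta-2)\\ (2-\vartheta)_+^2\,(x^2-2)\end{pmatrix}.
$$
For each $x$, the function $\phi(x,\cdot)$ is smooth, and it vanishes identically if $x\in\mathbb Z$. For each $t$, the functions $\phi(\cdot,t)$ and $\partial_t\phi(\cdot,t)$ are smooth and periodic, and they vanish identically if $t=0$. So, for each fixed $\vartheta$, both $g(\cdot,\vartheta)$ and $\nabla_\vartheta g(\cdot,\vartheta)$ have bounded second derivatives, and their first derivatives at $L(1)$ have all moments.

Since $L(1)$ is an integer, $\phi$ does not affect the remaining integrability conditions of [5], which reduce to the finiteness of Poisson moments. Furthermore, $\mu(\vartheta)=(1-\vartheta,0)^T$ and $G=(1,0)^T$, and $\Omega$ is the nonsingular covariance matrix of $(L(1),L(1)^2)$. Thus every hypothesis of [5, Theorem 6.5] holds, with both orders of differentiation equal to two, if the derivative bounds may depend on $\vartheta$.

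**Proposition 6.1.** *In this example, $\mathbb P(\widehat\vartheta_N\ge2)\to1$ for every choice of minimizer.*

*Proof.* Put $S_N=|\sin(\pi\widehat{\Delta L}_N)|$. By (6.1) and the choice of $\xi$, we have $0<S_N\le1$ almost surely and $\bar x_N\xrightarrow{p}1$. As $\Delta L_N$ is an integer,
$$
\mathbb ES_N^2\le\pi^2\,\mathbb E|\widehat{\Delta L}_N-\Delta L_N|^2\le C(h_N+e^{-2N}),
$$
so $NS_N^2\xrightarrow{p}0$.

At $\vartheta=2$, the first component of $\widehat m_N$ equals $\bar x_N-2\xrightarrow{p}-1$. At $\vartheta=2+S_N$, since $\phi\ge0$, it is at least
$$
\bar x_N-3+\frac1N\phi(\widehat{\Delta L}_N,S_N)=\bar x_N-3+\frac1{8NS_N^2}\xrightarrow{p}\infty .
$$
The second component vanishes on $[2,3]$. By the intermediate value theorem, $\widehat m_N$ has a zero in $[2,3]$ with probability tending to one.

For $\vartheta<2$, the second component is a positive multiple of $N^{-1}\sum_n(\widehat{\Delta L}_n)^2-2$. Given $L$, this is a polynomial of degree two in $\xi$, so it is almost surely nonzero. With probability tending to one, all minimizers therefore lie in $[2,3]$. ∎

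In [5], uniformity is tacitly needed in Step 1 of the proof of Theorem 6.2. There the uniform convergence of the perturbed averages is deduced from a law of large numbers for i.i.d. summands.

## Appendix A. An auxiliary result

The following lemma is classical; see, e.g., [11, Lemma 2.4].

**Lemma A.1.** *Let $F_1,F_2,\dots$ be i.i.d. random continuous functions from a compact set $S\subset\mathbb R^r$ to a Euclidean space, with $\mathbb E\sup_S|F_1|<\infty$. Then $f=\mathbb EF_1$ is continuous, and $\bar F_N=N^{-1}\sum_{n=1}^NF_n$ satisfies $\mathbb E\sup_S|\bar F_N-f|\to0$.*

*Proof.* By dominated convergence, $\omega(\delta)=\mathbb E\sup_{|a-b|\le\delta}|F_1(a)-F_1(b)|$ tends to zero with $\delta$. In particular, $f$ is continuous. For a finite $\delta$-net $S_\delta\subset S$,
$$
\mathbb E\sup_S|\bar F_N-f|\le2\omega(\delta)+\sum_{a\in S_\delta}\mathbb E|\bar F_N(a)-f(a)| .
$$
The sum tends to zero by the law of large numbers in $L^1$. Now let $\delta\to0$. ∎
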